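# Condensation and the relaxation time of a Bose–Einstein Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Burnside process generates Bose–Einstein configurations by breaking the contents of each box into cycles and scattering the cycles. When the boxes carry energies, it samples the ideal Bose gas. We ask whether it slows down when the gas condenses, for energies obeying a two-sided Weyl law. On a $d$-dimensional torus of side $L$ at fixed temperature, the chain of occupation numbers has bounded relaxation time for every number of particles if $d\le3$. If $d\ge4$, the relaxation time is bounded up to any fixed proper fraction of the critical number of particles. At and above the critical number it has order $(\log L)^2$ for $d=4$ and $L^{d-4}$ for $d\ge5$.

**Résumé**

On étudie le processus de Burnside sur les nombres d'occupation du gaz de Bose idéal, à température fixée sur un tore. Son temps de relaxation reste borné en dimension au plus trois. À partir de la dimension quatre, la condensation le fait diverger, à une vitesse que l'on détermine.

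*MSC:* 60J10; 60C05; 82B10

*Keywords:* Markov chains; Bose–Einstein condensation; Auxiliary variables; Spectral gap

## 0. A note on the name

In probability, "Bose–Einstein" means that all arrangements of unlabeled balls in boxes are equally likely. In physics the boxes have energies, and the name refers to a phase transition: past a critical number of balls, almost every additional ball goes to the lowest box. Diaconis [5] analyzed a Markov chain named for the first meaning. Its auxiliary variable is a random permutation, and the long cycles of that same permutation signal the phase transition [20]. This paper asks whether the Bose–Einstein chain notices Bose–Einstein condensation.

## 1. Background

The Burnside process, due to Jerrum [12], samples the orbits of a group action. It alternates between choosing a symmetry of the current point and choosing a point fixed by that symmetry. Like its relative the Swendsen–Wang algorithm, it can be very slow [10].

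Diaconis [5] treated $n$ balls in $k$ boxes. He proved that, for fixed $k$ and all balls starting in one box, the mixing time is bounded in $n$. This case is now well understood. For $k=2$ the chain is diagonalized in [6,7]. Feng and Paguyo [9] show that the second eigenvalue is $(k-1)/2k$ for all $n,k\ge2$, and prove Diaconis's conjecture that order $\log n$ steps suffice when $k$ is of order $n$. Thus, with equal boxes, the relaxation time never exceeds two.

Diaconis and Zhong [7, Section 4] introduced a twisted Burnside process, which allows a weight on each box. The chain below is an instance of their construction. The later analyses in [8,9] take the box weights equal, and Lin [17] studies a different weighting. In these models the destination of a cycle does not depend on its length, and any subset of the balls follows a chain of the same kind. Both properties fail when the energies differ. We know of no earlier work on the chain in the presence of condensation.

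The equilibrium theory is classical. Chatterjee and Diaconis [2] give a rigorous account of the fluctuations of the condensate under Weyl-type assumptions. The exponent $\alpha=2$ below is also the threshold for Gaussian fluctuations there.

## 2. Bose–Einstein statistics with energies

Take boxes $0\le j<k$, where $k\le\infty$, with energies $0=E_0\le E_1\le\cdots$ measured in units of the temperature. Put $x_j=e^{-E_j}$ and $p_\ell=\sum_jx_j^\ell$, and assume $p_1<\infty$. The ideal Bose gas is the distribution
$$\pi(N)\propto\prod_jx_j^{N_j},\qquad \sum_jN_j=n .$$
One step of the chain is as follows.

> Choose independent uniform permutations of the balls in each box, and break them into cycles. Move the cycles independently, sending a cycle of length $\ell$ to box $j$ with probability $x_j^\ell/p_\ell$. Record the new occupation numbers. (2.1)

With equal weights this is the lumped chain of [5].

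For an example, let $x=(1,\frac12,\frac14)$ and $N=(6,2,1)$. Suppose the three permutations have cycle types $(4,1,1)$, $(2)$ and $(1)$. The 4-cycle chooses a box with odds $256:16:1$, the 2-cycle with odds $16:4:1$, and each fixed point with odds $4:2:1$. If two fixed points choose box 1 and all other cycles choose box 0, the next state is $(7,2,0)$.

The chain is reversible for $\pi$ and has nonnegative spectrum (see Section 3). Its *relaxation time* is $\tau=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue.

Fix $\alpha>0$ and $B\ge1$. The energies obey the *Weyl law at scale* $T\ge2$ if
$$k\ge T^\alpha/B\qquad\text{and}\qquad \frac{j^{1/\alpha}}{BT}\le E_j\le\frac{Bj^{1/\alpha}}{T}\quad(0\le j<k).\tag{2.2}$$
The *critical number* of balls is $n_c=\sum_{j\ge1}x_j/(1-x_j)$. Here is the main result.

**Theorem 1.** *Assume (2.2). There are positive constants $c,C$, depending only on $\alpha$ and $B$, such that the chain (2.1) satisfies the following.*

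*(a) If $\alpha<2$, then $\tau\le C$ for all $n$.*

*(b) If $\alpha\ge2$, $0<\delta<1$ and $n\le(1-\delta)n_c$, then $\tau$ is bounded by a constant depending only on $\alpha,B,\delta$.*

*(c) If $\alpha\ge2$ and $n\ge n_c$, then*
$$c(\log T)^2\le\tau\le C(\log T)^2\quad(\alpha=2),\qquad cT^{\alpha-2}\le\tau\le CT^{\alpha-2}\quad(\alpha>2).$$
*The upper bounds in (c) hold for all $n$.*

A cruder bound needs no Weyl law.

**Theorem 2.** *For any summable weights with $1=x_0=\cdots=x_{J-1}\ge x_J\ge\cdots$, and any $n$,*
$$\tau\le4(p_1/J)^2 .$$
*In particular, with $k$ boxes, $\tau\le4k^2$ for all energies and all $n$.*

**Remarks.**

1. For the Laplacian on a discrete or continuous $d$-dimensional torus of side $L$, at fixed temperature, (2.2) holds with $T=L^2$ and $\alpha=d/2$. The order of $\tau$ is then:

| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $n\le(1-\delta)n_c$ | $1$ | $1$ | $1$ |
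| $n\ge n_c$ | $1$ | $(\log L)^2$ | $L^{d-4}$ |

So in three dimensions the chain has no critical slowing down. A three-dimensional harmonic trap has $\alpha=3$, and there condensation raises $\tau$ to order $n_c^{1/3}$.

2. Here is the intuition. Cycles much longer than $T$ rarely leave box 0, so one step changes $N_0$ by about $T$. In the condensed phase the variance of $N_0$ has order $T^2$, $T^2\log T$ or $T^\alpha$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Dividing by $T^2$ gives the right answer except at $\alpha=2$. There a slower mode appears, in which mass diffuses across $\log T$ scales of energy.

3. For $\alpha\ge2$ the theorem gives only an upper bound when $n<n_c$ and $n/n_c\to1$. The order of $\tau$ in this window is left open.

Section 3 develops a way of comparing systems with different energies. Section 4 uses it to prove the bounds valid for all $n$. Section 5 proves (b), and Section 6 gives the lower bounds. The Appendix collects facts about cycle counts.

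## 3. Thinning and the proof of Theorem 2

It helps to allow more general boxes. A *system* is a countable set of boxes, with numbers $w_j(\ell)\ge0$ such that $0<p_\ell=\sum_jw_j(\ell)<\infty$. Under $\mathbb P_n$, let the $a_{\ell j}$, $\ell\le n$, be independent Poisson variables with means $w_j(\ell)/\ell$, conditioned on $\sum\ell a_{\ell j}=n$. Read $a_{\ell j}$ as the number of $\ell$-cycles in box $j$. Set
$$N_j=\sum_\ell\ell a_{\ell j},\qquad a_\ell=\sum_ja_{\ell j},\qquad N=(N_j),\qquad a=(a_\ell).$$
Given $a$, the cycles choose boxes independently, with probabilities $w_j(\ell)/p_\ell$.

A box with $w(\ell)=\theta x^\ell$ is called a *pool* $(\theta,x)$. It is *ordinary* if $\theta=1$. For integer $\theta$, a pool is the union of $\theta$ ordinary boxes of weight $x$.

Suppose all boxes are ordinary. Cauchy's formula for the number of permutations of each cycle type shows that $N$ has law $\pi$. It also shows that, given $N$, the boxes hold independent uniform permutations. So (2.1) is the Gibbs sampler $N\to a\to N$. Such a sampler is reversible and nonnegative, and $\lambda_2$ is the squared maximal correlation of $N$ and $a$ [18]. We use this to define $\tau$ for any system. It is the least constant, at least one, in either of the equivalent inequalities
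$$\operatorname{Var}F(N)\le\tau\,\mathbb E\operatorname{Var}(F\mid a),\qquad \operatorname{Var}G(a)\le\tau\,\mathbb E\operatorname{Var}(G\mid N).\tag{3.1}$$
Write $\tau^*$ for the supremum of $\tau$ over $n$.

Define $h_m$ by $\sum h_mz^m=\exp\sum p_\ell z^\ell/\ell$, with $h_m=0$ for $m<0$. Put
$$\beta_m=h_{m-1}/h_m,\qquad\Delta_m=\beta_m-\beta_{m-1},$$
with $\beta_m=0$ for $m\le0$. Thus $h$ is log-concave when all $\Delta_m\ge0$. For any function $\Psi$ of the array $(a_{\ell j})$,
$$\mathbb E_n[a_{\ell j}\Psi]=\frac{w_j(\ell)}{\ell}\,\frac{h_{n-\ell}}{h_n}\;\mathbb E_{n-\ell}\big[\Psi(\text{the array with an $\ell$-cycle added to box }j)\big].\tag{3.2}$$
In particular, for $n\ge1$,
$$n=\sum_\ell p_\ell\,\beta_n\beta_{n-1}\cdots\beta_{n-\ell+1},\tag{3.3}$$
$$\mathbb E_na_1=p_1\beta_n,\qquad \operatorname{Var}_na_1=p_1\beta_n(1-p_1\Delta_n).\tag{3.4}$$

The next lemma is proved in the Appendix.

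**Lemma 1.** *(a) For a system of pools with integer parameters $\theta$, the sequence $h$ is log-concave. This remains true after adding one pool with real $\theta\ge0$ whose weight is at most the largest weight already present.*

*(b) If $h$ is log-concave, then $\sum_{\ell\le n}\operatorname{Cov}(G,a_\ell)^2/\mathbb Ea_\ell\le2\operatorname{Var}G$ for every $G(a)$.*

*(c) For finitely many ordinary boxes of equal weight, $\tau^*\le4$.*

Our comparison tool reveals cycles gradually and tracks the variance that remains. This idea comes from field dynamics and localization schemes [3,4].

**Lemma 2.** *Let $\mathcal S^0,\mathcal S^1$ be systems on the same boxes, with $w^1\le w^0$. In $\mathcal S^0$, keep each $\ell$-cycle in box $j$ independently with probability $w^1_j(\ell)/w_j^0(\ell)$. Let $U$ be the array of discarded cycles.*

*(a) For every $G(a)$, $\ \mathbb E\operatorname{Var}(G\mid U)\le\tau^*(\mathcal S^1)\,\mathbb E\operatorname{Var}(G\mid N)$.*

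*(b) Suppose $p^0$ and $p^1$ are joined by a smooth path $p^t$, that each corresponding $h^t$ is log-concave, and that $0\le-\frac{d}{dt}p_\ell^t\le\Lambda(t)p^t_\ell$ for all $\ell$. Then*
$$\tau^*(\mathcal S^0)\le\exp\Big(2\int_0^1\Lambda(t)\,dt\Big)\tau^*(\mathcal S^1).$$

**Proof.** Given $U$, the kept cycles form the system $\mathcal S^1$ with the remaining number of balls. Apply (3.1) to that system. Since $U$ and the kept occupation numbers together determine $N$, (a) follows.

For (b), forget the boxes. Give each $\ell$-cycle an independent lifetime which exceeds $t$ with probability $p^t_\ell/p^0_\ell$. Let $\mathbb E^t$ denote expectation given the times and lengths of all deaths up to time $t$. Under $\mathbb E^t$, the surviving counts $a^t$ have the law associated with $p^t$ and the remaining number of balls.

Put $r_\ell=-\frac d{dt}\log p_\ell^t$. An $\ell$-cycle dies at rate $r_\ell\mathbb E^ta^t_\ell$. Its death biases the conditional law by $a_\ell^t$, so the martingale $\mathbb E^tG$ jumps by $\operatorname{Cov}^t(G,a^t_\ell)/\mathbb E^ta^t_\ell$. This martingale has finite variation, so its variance is the expected sum of its squared jumps. Hence $v(t)=\mathbb E\operatorname{Var}^tG$ satisfies
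$$v'(t)=-\mathbb E\sum_\ell r_\ell\frac{\operatorname{Cov}^t(G,a^t_\ell)^2}{\mathbb E^ta^t_\ell}\ge-2\Lambda(t)v(t),$$
by Lemma 1(b). Now $v(0)=\operatorname{Var}G$ and $v(1)=\mathbb E\operatorname{Var}(G\mid U)$. Integrate and use (a). □

**Proof of Theorem 2.** First let $k$ be finite. Remove boxes $k-1,\dots,J$ in turn, passing through the pools $(1-t,x_j)$. Lemma 1(a) gives log-concavity. The box being removed has the smallest weight present, so $-\frac d{dt}\log p^t_\ell$ is largest at $\ell=1$. The total cost in Lemma 2(b) is therefore $(p_1/J)^2$, and Lemma 1(c) finishes the proof.

For $k=\infty$, truncate and pass to the limit. This is legitimate because $\lambda_2$ can be computed from the chain $a\to N\to a$, whose state space is finite. □

The same argument applies to two pools $(\theta,q)$ and $(\theta',q')$, with $\theta$ a positive integer and $q'\le q$. Removing the second leaves a single box, for which $\tau=1$. Thus
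$$\tau^*\le(1+\theta'/\theta)^2.\tag{3.5}$$

## 4. Proof of Theorem 1: bounds for all $n$

Comparing a sum with an integral, (2.2) gives
$$\sum_{j\ge1}e^{-uE_j}\le C(T/u)^\alpha\qquad(u>0).\tag{4.1}$$
In particular $p_1\le CT^\alpha$. So Theorem 2 and $\tau\ge1$ settle all of Theorem 1 for bounded $T$. From now on $T$ is large.

The plan is to thin the gas until its levels lie in geometric progression. Fix an integer $D\ge100$, depending only on $\alpha$, such that $A=D^{1/\alpha}\ge2$. If $\alpha<2$, require also $A^2\ge100D$. A *ladder* consists of pools $(\theta_s,q_s)$, $0\le s\le S$, where $S\ge1$ and
$$\theta_s=D^s,\qquad q_s=\frac1{1+\varepsilon_s},\qquad\varepsilon_0=0,\qquad 0<\varepsilon_s=A^{s-1}\varepsilon_1\le1\quad(1\le s\le S).$$
Put $b=1/4$ if $\alpha<2$, and $b=D/A^2=A^{\alpha-2}$ if $\alpha\ge2$.

**Proposition 1.** *Every ladder has $\tau^*\le C\big(\sum_{i=0}^{S-1}b^{i/2}\big)^2$, with $C$ depending only on $\alpha$.*

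The key estimate says that pool $s-1$ screens pool $s$ from the lower pools. Its errors must be summable, since a constant factor lost at each rung would cost a power of $T$.

**Lemma 3.** *Let $2\le s\le S$, and condition the ladder on $N_0+\dots+N_s=m$. For every $g(N_0,\dots,N_{s-2})$,*
$$\operatorname{Var}\mathbb E[g\mid N_s]\le R_s\,\mathbb E\operatorname{Var}(g\mid N_s),\qquad R_s=b(1+C\sigma_s),\quad\sigma_s=\theta_{s-1}^{-1/2}+\varepsilon_s ,$$
*where $C$ depends only on $\alpha$.*

**Proof.** We combine a Fisher information bound with a Poincaré inequality, in the spirit of [13]. Write $\theta,\varepsilon,q$ for the parameters of pool $s-1$, and $\theta'=D\theta$, $\varepsilon'=A\varepsilon$ for those of pool $s$. In this proof $h_r,\beta_r,\Delta_r,\mathbb E_r$ refer to pools $0,\dots,s-1$ with $r$ balls. Put $\mu_r=1-\beta_r$. An omitted subscript is $r$, with $r\ge1$.

*Step 1.* We show that $\mu>0$ and
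$$\Delta\ge\mu\Big/\sum_{i=0}^{s-1}\frac{\theta_i}{\varepsilon_i+\mu}.\tag{4.2}$$
Let $\tilde h,\tilde p$ refer to pools $1,\dots,s-1$, and put $u_\ell(r)=\tilde h_{r-\ell}/\tilde h_r$. Since $h_r=\sum_{i\le r}\tilde h_i$, we have $\mu_r=\tilde h_r/h_r>0$. With (3.3), this gives
$$\beta_r/\mu_r=\sum_{\ell\ge1}u_\ell(r),\qquad r=\sum_{\ell\ge1}\tilde p_\ell u_\ell(r).$$
Both $\tilde p_\ell$ and $u_\ell(r-1)/u_\ell(r)$ are nonincreasing on $1\le\ell\le r$, the latter by log-concavity. Chebyshev's association inequality, with weights $u_\ell(r)$, yields
$$\frac{\beta_{r-1}/\mu_{r-1}}{\beta_r/\mu_r}\le\frac{r-1}r .$$
As $\beta_r/\mu_r-\beta_{r-1}/\mu_{r-1}=\Delta/(\mu_r\mu_{r-1})$, it follows that $\Delta\ge\beta\mu_{r-1}/r\ge\beta\mu/r$. Finally, (3.3) gives $r\le\sum_\ell p_\ell\beta^\ell=\beta\sum_{i<s}\theta_i/(\varepsilon_i+\mu)$. This proves (4.2).

*Step 2.* Let $Y=N_{s-1}$. This pool gives $y$ balls the weight $\binom{y+\theta-1}{y}q^y$. The ratio of the weights at $y-1$ and $y$ is
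$$\psi(y)=\frac y{q(y+\theta-1)} .$$
Therefore
$$\mathbb E_r\psi(Y)=\beta,\qquad\mathbb E_r[\psi(Y)\psi(Y-1)]=\beta\beta_{r-1},\qquad\mathbb E_{r-1}g=\mathbb E_r[g\psi(Y)]/\beta.\tag{4.3}$$
We show that $V_r=\operatorname{Var}_r\psi(Y)/\beta$ satisfies
$$V_r\le\frac{\theta-1}{\theta-2}\Big[\frac{(\varepsilon+\mu)^2}{\theta-2}-\Delta\Big].\tag{4.4}$$
Let $\chi=1-q\psi(Y)\in(0,1]$. Its mean is $\bar\chi=1-q\beta=q(\varepsilon+\mu)$. Direct expansion gives
$$1-2q\psi(Y)+q^2\psi(Y)\psi(Y-1)=\frac{(\theta-1)(\theta-2)}{(Y+\theta-1)(Y+\theta-2)}=\varphi(\chi),$$
where $\varphi(t)=(\theta-2)t^2/(\theta-1-t)$. So $\mathbb E_r\varphi(\chi)=\bar\chi^2-q^2\beta\Delta$. On $[0,1]$ we have $\varphi''\ge2(\theta-2)/(\theta-1)$. Hence
$$\frac{\theta-2}{\theta-1}\operatorname{Var}_r\chi\le\mathbb E_r\varphi(\chi)-\varphi(\bar\chi)=\frac{\bar\chi^2q\beta}{\theta-1-\bar\chi}-q^2\beta\Delta .$$
Divide by $q^2\beta$ and use $q,\bar\chi\le1$ to get (4.4).

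*Step 3.* Let $\nu$ be the law of $N_s$ on $\{0,\dots,m\}$, and let $\nabla u_z=u(z+1)-u(z)$. We show that for every $u$,
$$\operatorname{Var}_\nu u\le\sum_{z<m}\nu(z)\beta_{m-z}\frac{(\nabla u_z)^2}{\kappa_{m-z}},\qquad\kappa_r=\Delta_r+\frac{\varepsilon'^2+2\varepsilon'\mu_r}{(1+\varepsilon')\theta'+8}.\tag{4.5}$$
The method is the intertwining of birth and death chains; see [1]. Put $r=m-z$ and $d_z=(1+\varepsilon')z/(z+\theta'-1)$. Then
$$\omega_z:=\nu(z)\beta_r=\nu(z+1)d_{z+1}.$$
So the generator $\mathcal L$ with birth rates $\beta_{m-z}$ and death rates $d_z$ is reversible for $\nu$. Solve $-\mathcal Lv=u-\nu(u)$. Then $\operatorname{Var}_\nu u=\langle\nabla u,\nabla v\rangle_\omega$ and $\nabla u=\mathcal M\nabla v$, where
$$(\mathcal Mf)_z=(\beta_r+d_{z+1})f_z-\beta_{r-1}f_{z+1}-d_zf_{z-1}.$$
The matrix $\mathcal M$ is self-adjoint in $\ell^2(\omega)$. It therefore suffices to prove $\mathcal M\ge\operatorname{diag}(\kappa_{m-z})$.

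Take $\lambda=2\varepsilon'/((1+\varepsilon')\theta'+8)\le\frac12$. The inequality $2f_zf_{z+1}\le f_z^2/(1-\lambda)+(1-\lambda)f_{z+1}^2$ bounds $\mathcal M$ below by the diagonal matrix with entries
$$\Big[\beta_r-\frac{\beta_{r-1}}{1-\lambda}\Big]+\big[d_{z+1}-d_z+\lambda d_z\big].$$
The first bracket is at least $\Delta+\lambda\mu-\lambda-2\lambda^2$. For the second, let $t=(\theta'-1)/(z+\theta'-1)$. Then $d_z=(1+\varepsilon')(1-t)$ and $d_{z+1}-d_z\ge(1+\varepsilon')t^2/\theta'$. Minimizing over $t$ shows that the second bracket is at least $(1+\varepsilon')(\lambda-\lambda^2\theta'/4)$. The sum of the two bounds is $\Delta+\lambda\mu+\lambda\varepsilon'/2=\kappa_r$. This proves (4.5).

*Step 4.* Take $u(z)=\mathbb E_{m-z}g$. By (4.3) and Cauchy–Schwarz, $\beta_r(\nabla u_z)^2\le V_r\operatorname{Var}_rg$. By (4.5), it remains to prove $V_r\le R_s\kappa_r$.

Suppose $\alpha<2$. Since $\sum_{i<s}\theta_i\le\theta/0.99$, (4.2) gives $\theta\Delta\ge0.99\mu^2$. Use this, $\theta\ge100$ and $(\varepsilon+\mu)^2\le6\varepsilon^2+1.2\mu^2$ in (4.4). The result is $\theta V_r\le7\varepsilon^2+\theta\Delta/4$. On the other hand, $\theta\kappa_r\ge\theta\Delta+A^2\varepsilon^2/(3D)\ge\theta\Delta+33\varepsilon^2$. So $V_r\le\kappa_r/4$.

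Suppose $\alpha\ge2$. Write $X\preceq X'$ for $X\le(1+C\sigma_s)X'$. We claim
$$(\varepsilon+\mu)^2\preceq\varepsilon^2+2\varepsilon\mu/A+2\theta\Delta.\tag{4.6}$$
This is clear if $\mu\le\varepsilon/\sqrt\theta$. Otherwise, the term $i=0$ in (4.2) is at most $(1+\sqrt\theta)/(\varepsilon+\mu)$. The term $i=s-1-t\ge1$ is at most $(A/D)^t\theta/(\varepsilon+\mu)$, and $A/D\le1/A$. Summing gives
$$(1-1/A)\,\mu(\varepsilon+\mu)\preceq\theta\Delta,$$
and (4.6) follows because $A\ge2$. Since $b\ge1$, (4.4) and (4.6) now give
$$\theta V_r\preceq\varepsilon^2+2\varepsilon\mu/A+\theta\Delta\le b\,\theta\Big(\frac{\varepsilon'^2+2\varepsilon'\mu}{\theta'}+\Delta\Big)\preceq b\,\theta\kappa_r.\qquad\square$$

**Proof of Proposition 1.** For $1\le s\le S$, let $P_s$ be conditional expectation given all occupation numbers except $N_{s-1}$ and $N_s$. Let $Q_s=1-P_s$. Norms are in $L^2(\mathbb P_n)$. We first show that every $F(N)$ satisfies
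$$\operatorname{Var}F\le C\Big(\sum_{i<S}b^{i/2}\Big)^2\sum_s\|Q_sF\|^2.\tag{4.7}$$
The argument is a version of the martingale method of [19].

Let $\Pi_s$ be conditional expectation given $N_{s+1},\dots,N_S$, and put $F_s=(\Pi_{s-1}-\Pi_s)F$. Then $\operatorname{Var}F=\sum\|F_s\|^2$ and $F_1=Q_1F$. For $s\ge2$ and $F_s\neq0$, define $\rho$ by $\|P_sF_s\|^2=\rho\|F_s\|^2$. Lemma 3 and the symmetry of maximal correlation give $\rho\le R_s/(1+R_s)$.

The function $P_sF_s$ depends only on $N_{s-1}+N_s,N_{s+1},\dots,N_S$, and it is annihilated by $\Pi_s$. So it is an orthogonal sum $W+W'$, with $W$ in the range of $\Pi_{s-1}-\Pi_s$ and $W'$ in the range of $\Pi_{s-2}-\Pi_{s-1}$. From $\langle F_s,W\rangle=\rho\|F_s\|^2$ we get $\|W\|\ge\rho\|F_s\|$, and so $\|W'\|^2\le\rho(1-\rho)\|F_s\|^2$. Also
$$\|F_s\|^2=\langle F,F_s\rangle=\langle Q_sF,Q_sF_s\rangle+\rho\|F_s\|^2+\langle F_{s-1},W'\rangle .$$
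Since $\|Q_sF_s\|^2=(1-\rho)\|F_s\|^2$, Cauchy–Schwarz gives
$$\|F_s\|\le\sqrt{1+R_s}\,\|Q_sF\|+\sqrt{R_s}\,\|F_{s-1}\|.$$
The sum $\sum\sigma_s$ is bounded, so iteration yields $\|F_s\|\le C\sum_{i\le s}b^{(s-i)/2}\|Q_iF\|$. Young's inequality for convolutions proves (4.7).

Now take $G(a)$ and $F=\mathbb E[G\mid N]$. With $e$ denoting unit vectors, set
$$\Phi_\ell(\eta)=\mathbb E_{n-\ell}[G(a+e_\ell)\mid N=\eta].$$
Apply (3.5) to pools $s-1$ and $s$, given the other occupation numbers. It bounds $\|Q_sF\|^2$ by $(1+D)^2$ times the expected variance of $F$ when the cycles in these two pools choose independently between them.

Bound that variance by the Efron–Stein inequality. For an $\ell$-cycle now in pool $i$, center at $\Phi_\ell(N-\ell e_i)$, which does not depend on that cycle's choice. Each pool lies in at most two pairs, so
$$\sum_s\|Q_sF\|^2\le2(1+D)^2\,\mathbb E\sum_{\ell,i}a_{\ell i}\big(F(N)-\Phi_\ell(N-\ell e_i)\big)^2 .$$
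By (3.2), $\mathbb E[a_{\ell i}G\mid N]=\mathbb E[a_{\ell i}\mid N]\,\Phi_\ell(N-\ell e_i)$. Let $G_i$ be the expectation of $G$ given $N$ and the cycles in pool $i$. The conditional expectation of the last sum, given $N$, is then
$$\sum_i\sum_{\ell\le N_i}\frac{\operatorname{Cov}(G_i,a_{\ell i}\mid N)^2}{\mathbb E[a_{\ell i}\mid N]}\le2\sum_i\operatorname{Var}(G_i\mid N)\le2\operatorname{Var}(G\mid N).$$
Here we used Lemma 1(b) in each pool, and then the independence of the pools given $N$. Combine this with (4.7) and $\operatorname{Var}G=\operatorname{Var}F+\mathbb E\operatorname{Var}(G\mid N)$. □

**Proof of (a) and of the upper bounds in (c).** Put $\varepsilon_s=2^{1+1/\alpha}BA^s/T$ for $s\ge1$. Let $S$ be the largest integer with $\varepsilon_S\le1$ and $2D^S\le T^\alpha/B$. Then $A^S\asymp T$.

Divide the first boxes into consecutive groups of sizes $1,D,\dots,D^S$. Set $y_j=q_s$ for $j$ in group $s$, and $y_j=0$ for the remaining boxes.

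The ordinary boxes with weights $y$ merge, group by group, into a ladder. Given the group totals $M$, the groups are independent systems with equal weights. The second eigenvalue of a tensor product of nonnegative Markov kernels is the largest of their second eigenvalues. So Lemma 1(c) gives $\mathbb E\operatorname{Var}(G\mid M)\le4\,\mathbb E\operatorname{Var}(G\mid N)$. By (3.1), $\tau^*(y)$ is at most four times that of the ladder.

It remains to compare $x$ with $y$. We claim
$$0\le x_j-y_j\le CE_jx_j\quad\text{for all }j.$$
In group $s\ge1$ we have $D^{s-1}\le j<2D^s$, so $c\varepsilon_s\le E_j\le\varepsilon_s/2\le\log(1+\varepsilon_s)$. Thus $\frac12\le y_j\le x_j$ and $x_j-y_j\le\varepsilon_s\le CE_j$. The ungrouped boxes have $E_j\ge c$, and $x_0=y_0$. This proves the claim.

Use the weights $(1-t)x_j+ty_j$ in Lemma 2(b). All boxes along this path are ordinary, so each $h^t$ is log-concave. By the claim and (4.1),
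$$-\frac d{dt}p^t_\ell\le C\sum_{j\ge1}\ell E_je^{-\ell E_j}\le C(T/\ell)^\alpha .$$
Also $p_\ell^t\ge\sum_sD^sq_s^\ell\ge c(T/\ell)^\alpha$, as one sees by keeping the largest $s\le S$ with $\ell\varepsilon_s\le1$. So $\Lambda$ may be taken constant, and
$$\tau^*(x)\le C\Big(\sum_{i<S}b^{i/2}\Big)^2 .$$
The right side is bounded if $\alpha<2$. It has order $S^2\asymp(\log T)^2$ if $\alpha=2$, and order $b^S\asymp T^{\alpha-2}$ if $\alpha>2$. □

## 5. Proof of Theorem 1: below the critical number

Let $\alpha\ge2$ and $n\le(1-\delta)n_c$. Constants may now depend on $\delta$. Split the boxes into a low set $I=\{0,\dots,J-1\}$ and its complement $H$, where $J=\lfloor\gamma T^\alpha\rfloor$ and $\gamma\le1/(2B)$ is a small constant chosen below. Superscripts indicate a subsystem.

Since $x_j\ge e^{-B}$ for $j<T^\alpha/B$, both $p_1^H$ and $n_c=\sum_\ell(p_\ell-1)$ are at least $cT^\alpha$, with $c$ independent of $\gamma$.

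*Step 1. There is $\zeta<1$, independent of all sufficiently small $\gamma$, such that every subsystem containing $H$ has*
$$\beta_m\le\zeta,\qquad0\le\Delta_m\le1/p_1^H\qquad(m\le n).\tag{5.1}$$

The bounds on $\Delta_m$ follow from Lemma 1(a) and (3.4). By (4.1), choose a constant $\ell_0$ with $\sum_{\ell>\ell_0}(p_\ell-1)\le\delta n_c/4$. If $\gamma$ is small, then $\ell_0J\le\delta n_c/4$, so $\sum_{\ell\le\ell_0}p^H_\ell\ge(1-\delta/2)n_c$. By (3.3),
$$(1-\delta)n_c\ge m\ge\sum_{\ell\le\ell_0}p_\ell^H\big(\beta_m-\ell_0/p_1^H\big)_+^\ell .$$
Hence $\beta_m\le\big(\frac{1-\delta}{1-\delta/2}\big)^{1/\ell_0}+\ell_0/p_1^H$. This proves (5.1) for large $T$. Now fix $\gamma$ so that also $2J\le(1-\zeta)^2p_1^H$.

*Step 2. Every function $f$ of $N_I=(N_j)_{j\in I}$ satisfies*
$$\operatorname{Var}f\le C\sum_{j\in I}\mathbb E\big[(f(N_I)-f(N_I-e_j))^2;\ N_j>0\big].\tag{5.2}$$

Given the other coordinates in $I$, the variable $N_j$ is an occupation number in the system $H\cup\{j\}$ with some $m\le n$ balls. In that system
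$$\mathbb P_m(N_j\ge\ell)=x_j^\ell\beta_m\cdots\beta_{m-\ell+1}.$$
By (5.1), replacing $m$ by $m-1$ moves this law by at most $\sum_\ell\ell\zeta^{\ell-1}/p_1^H\le1/(2J)$ in Wasserstein distance. By path coupling, the random-scan heat bath for $N_I$ contracts $\ell^1$ distance by the factor $1-1/(2J)$. Its spectral gap is therefore at least $1/(2J)$ [15, Theorems 14.6 and 13.1]. That is,
$$\operatorname{Var}f\le2\sum_{j\in I}\mathbb E\operatorname{Var}(f\mid N_{I\setminus\{j\}}).$$
The conditional law $\nu$ of $N_j$ has $\nu(i+1)/\nu(i)=x_j\beta^H_{m-i}\le\zeta$. Viewing $f$ as a function of this coordinate,
$$\sqrt{\nu(i)}\,|f(i)-f(0)|\le\sum_{l=1}^i\zeta^{(i-l)/2}\sqrt{\nu(l)}\,|f(l)-f(l-1)|.$$
Young's inequality now gives (5.2).

*Step 3. Every $G(a)$ satisfies $\operatorname{Var}G\le C\,\mathbb E\operatorname{Var}(G\mid N_I)$.*

Let $f(\eta)$ and $v(\eta)$ be the mean and variance of $G$ given $N_I=\eta$. For $|\eta|=\sum\eta_j<n$, put $\Phi(\eta)=\mathbb E_{n-1}[G(a+e_1)\mid N_I=\eta]$.

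Given $N_I=\eta$, the fixed point counts $a_{1j}$ of the nonempty boxes in $I$ are independent, with mean one and variance at most one. By (3.2), their covariances with $G$ are $\Phi(\eta-e_j)-f(\eta)$. Bessel's inequality gives
$$\sum_{j:\eta_j>0}(\Phi(\eta-e_j)-f(\eta))^2\le v(\eta).$$
By (3.4), the number of fixed points in $H$ has conditional mean $p_1^H\beta^H_{n-|\eta|}$, and its variance is no larger. So (3.2) and Cauchy–Schwarz give
$$(\Phi(\eta)-f(\eta))^2\le v(\eta)\big/\big(p_1^H\beta^H_{n-|\eta|}\big).$$
Finally, $\mathbb P(N_I=\eta+e_j)=x_j\beta^H_{n-|\eta|}\mathbb P(N_I=\eta)$. Inserting $\Phi(N_I-e_j)$ in each difference, the sum in (5.2) is at most $2(1+J/p_1^H)\,\mathbb Ev$. Since $\operatorname{Var}G=\operatorname{Var}f+\mathbb Ev$, this completes Step 3.

*Step 4. Every $G(a)$ satisfies $\mathbb E\operatorname{Var}(G\mid N_I)\le C\,\mathbb E\operatorname{Var}(G\mid N)$.*

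Thin each box of $I$ to weight $x_J$, leaving $H$ alone. Rescaling all weights does not change the chain. So by Theorem 2, the thinned system has $\tau^*\le4(p_1/(Jx_J))^2\le C$. With $G'=\mathbb E[G\mid U]$, Lemma 2(a) gives $\|G-G'\|^2\le C\,\mathbb E\operatorname{Var}(G\mid N)$.

All discarded cycles lie in $I$, so $\mathbb E[G'\mid N]$ is a function of $N_I$. Moreover,
$$\|G-\mathbb E[G'\mid N]\|\le\|G-\mathbb E[G\mid N]\|+\|G-G'\| .$$
This completes Step 4. Steps 3 and 4, with (3.1), prove (b). □

## 6. Lower bounds

As in the Li–Sokal bound for Swendsen–Wang [16], we compare the variance of a linear statistic with the part of it refreshed in one step.

**Proposition 2.** *The lower bounds in Theorem 1(c) hold.*

**Proof.** Let $F=\sum f_jN_j$, where
$$f_j=\mathbf 1_{\{j\ge1\}}\quad(\alpha>2),\qquad f_j=\log\big(1+\min(j,T^2)\big)\quad(\alpha=2).$$
Let $\xi_j$, $j\ge1$, be independent with $\mathbb P(\xi_j=i)=(1-x_j)x_j^i$. Then $(N_j)_{j\ge1}$ has the law of $\xi$ given $\sum\xi_j\le n$.

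The variance $v_j=x_j/(1-x_j)^2$ of $\xi_j$ is at most $CT^2j^{-2/\alpha}$, and it has this order for $j<T^\alpha/B$. The fourth central moment is $v_j+9v_j^2$. We have $\sum v_j\ge cT^2\log T$, and
$$\Sigma^2:=\sum f_j^2v_j\ge cT^\alpha\quad(\alpha>2),\qquad\Sigma^2\ge cT^2(\log T)^3\quad(\alpha=2).$$
Both $1+9v_j$ and $f_j^2(1+9v_j)$ are at most $CT^2$. By Lyapunov's theorem, $\sum\xi_j$ and $\sum f_j\xi_j$ are each asymptotically normal as $T\to\infty$, uniformly under (2.2).

Since $\mathbb E\sum\xi_j=n_c\le n$, the conditioning event has probability at least $1/3$ for large $T$. Also, $\sum f_j\xi_j$ lies in any given interval of length $\Sigma/5$ with probability at most $1/6$. After conditioning this probability is at most $1/2$. Thus $\operatorname{Var}_\pi F\ge\Sigma^2/200$.

Because $x_0=1$, the sequence $h$ is nondecreasing, and (3.2) gives $\mathbb Ea_\ell\le p_\ell/\ell$. The cycles move independently. So for any numbers $g_\ell$,
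$$\mathbb E\operatorname{Var}(F\mid a)\le\sum_\ell\ell\sum_{j\ge0}x_j^\ell(f_j-g_\ell)^2 .$$
For $\ell>T$ take $g_\ell=0$. By (2.2) the inner sum is at most $Ce^{-\ell/(2BT)}$, so these terms contribute at most $CT^2$.

For $\ell\le T$ and $\alpha>2$, take $g_\ell=1$. The inner sum equals one, and these terms contribute at most $T^2$.

For $\ell\le T$ and $\alpha=2$, take $g_\ell=\log(1+t)$ with $t=(T/\ell)^2\in[1,T^2]$. The inner sum is at most
$$\sum_{j\ge0}e^{-\sqrt{j/t}/B}\log^2\frac{1+j}{1+t}\le Ct,$$
so these terms contribute at most $CT^2\log T$.

The first inequality in (3.1) gives both bounds. This completes the proof of Theorem 1. □

**Remark.** With energies, bounded relaxation time need not give the bounded mixing time found in [5]. Assume (2.2) with $\alpha>1$ and $n\ge2n_c$, and start with all balls in box 0. By (4.1), the expected number leaving that box in one step is at most $\sum_\ell(1-1/p_\ell)\le CT$. On the other hand, $\mathbb P(\sum\xi_j\le n)\ge\frac12$ and $\sum v_j\le CTn_c$. So under $\pi$, at least $n_c/2$ balls lie outside box 0 with probability tending to one. At least $cT^{\alpha-1}$ steps are therefore needed for mixing in total variation. On the three-dimensional torus this is $cL$.

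## Appendix. Facts about cycle counts

We prove the three parts of Lemma 1.

*Log-concavity.* A pool $(\theta,x)$ contributes the factor $(1-xz)^{-\theta}$ to $\sum h_mz^m$. Convolution preserves log-concavity of positive sequences [11], and so do limits. Geometric sequences are log-concave, which handles integer $\theta$. A leftover factor $(1-xz)^{-s}$ with $0<s<1$ can be paired with a factor $(1-yz)^{-1}$, where $y\ge x$. The product has coefficients
$$y^m\sum_{i\le m}\binom{i+s-1}{i}(x/y)^i .$$
The summands decrease, so the partial sums are concave, and hence log-concave.

*The covariance bound.* This is the dual form of a Turán–Kubilius inequality; see [14] for uniform permutations. By (3.2),
$$\operatorname{Cov}(a_i,a_\ell)=\mathbf 1_{\{i=\ell\}}\mathbb Ea_\ell-\Gamma_{i\ell},\qquad\Gamma_{i\ell}=\frac{p_ip_\ell}{i\ell}\cdot\frac{h_{n-i}h_{n-\ell}-h_nh_{n-i-\ell}}{h_n^2}.$$
Log-concavity gives $\Gamma_{i\ell}\ge0$. Since $\sum ia_i$ is constant, $\sum_ii\Gamma_{i\ell}=\ell\,\mathbb Ea_\ell$. The inequality $2|g_ig_\ell|\le(i/\ell)g_\ell^2+(\ell/i)g_i^2$ then gives
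$$\operatorname{Var}\sum g_\ell a_\ell\le2\sum g_\ell^2\,\mathbb Ea_\ell.$$
Take $g_\ell=\operatorname{Cov}(G,a_\ell)/\mathbb Ea_\ell$ and apply Cauchy–Schwarz to $\operatorname{Cov}(G,\sum g_\ell a_\ell)$.

*Equal weights.* The exact eigenvalue is in [9, Theorem 1.1]. The Dirichlet representation used there gives our weaker bound quickly. Label the balls. A box holding $m$ balls sends them to prescribed destinations, $m_j$ of them to box $j$, with probability $\prod_j(1/k)_{m_j}/m!$, where $(\cdot)_m$ is the rising factorial. These are the moments of the Dirichlet$(1/k,\dots,1/k)$ law. So a step consists of drawing a matrix $M$ with independent rows of this law, and moving the balls independently according to $M$.

For a row vector $v$ with zero sum, $\mathbb E\|vM\|_2^2=\frac{k-1}{2k}\|v\|_2^2$. Run two starting states with the same matrices. After $t$ steps, their laws are within $n\sqrt k\,2^{-t/2}$ in total variation. Hence $\lambda_2\le2^{-1/2}$, and $\tau^*\le4$. □
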